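\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{thm}{Theorem}
\newtheorem{defn}[thm]{Definition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\newcommand{\bX}{\mathbf{X}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\eps}{\epsilon}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}

\begin{document}
\title{The Price of Idle Sources in\\ Sparse Distributed Compression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we determine, up to constant factors, how far the rate of the sparse distributed compression scheme of Feizi, M\'edard and Effros can be lowered by changing the matrix or the number of active sources. In that scheme, $n$ sources observe linear measurements of a sparse vector, $m$ of them are coded independently, and the receiver solves a linear program. We use their example distribution: the coordinates are i.i.d., $k$ of them are non-zero on average, and the non-zero values are uniform on $\{1,\dots,2^R\}$. Let $L=\log(n/k)$. We assume $2^{(\log n)^{2/3}}\le k\le\alpha_0n$ and $C_0kL\le m\le n$ for suitable constants. First, we show that the least sum-rate over all matrices with the restricted isometry property (RIP), of order $3k$ and with any fixed constant, has order $k(L+R)+(1-m/n)kL(R+\log k)$. Thus, once a fixed fraction of the sources is idle, no such matrix beats random signs by more than a constant factor. The matching example is built from layers of expanders. Then, we drop RIP and ask only that the linear program recover every $3k/2$-sparse vector. The least sum-rate then has order $kL+kRL/\log(m/(kL))$.
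\end{abstract}

\section{Introduction}

Slepian-Wolf coding \cite{sw} compresses correlated sources to their joint entropy, but its generic decoder is expensive. Feizi, M\'edard and Effros \cite{fme} proposed a simpler method for sources that are linear measurements of a sparse vector. Most sources stay idle, the active ones are coded as if they were independent, and a compressive sensing decoder fills in the rest. They call this \textit{sparse distributed compression with independent coding} (SDCIC). Its sum-rate is the sum of the marginal entropies of the active sources.

In the example of \cite{fme}, the sparse vector has length $n$ and about $k$ non-zero entries of $R$ bits each. With $L=\log(n/k)$, the joint entropy has order $k(L+R)$. The matrix has random signs, and the SDCIC rate has order $kL(R+\log k)$. The model of \cite{fme}, however, allows any matrix with the restricted isometry property (RIP). Counting measurements does not tell us whether another matrix would do better, since many measurements of small entropy can cost less than a few of large entropy. Indeed, the identity matrix has RIP and attains the joint entropy, although it leaves no source idle.

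In this paper, we find the trade-off between these two ends, up to constant factors, for $2^{(\log n)^{2/3}}\le k\le\alpha_0n$. In particular, for a fixed small ratio $k/n$ and fixed $R$, the best rate with at most $m\ge C_0kL$ active sources is
\[
\Theta\big(n+(n-m)\log n\big).
\]
Hence, each idle source costs order $\log n$ bits, while the joint entropy is $O(1)$ bits per source.

Earlier work on the information content of measurements, such as \cite{wwr} and \cite{crm}, treats particular random matrices. The closest results for arbitrary RIP matrices concern their density. Chandar \cite{chandar} and Nelson and Nguyen \cite{nn} bounded the number of non-zeros in the densest column, but their bounds give no growing quantity when $k=\Theta(n)$. For $k=\Theta(n)$ and rank a fixed fraction of $n$ below one, Guruswami, Manohar and Mosheiff \cite{gmm} showed that, for each fixed $\eta\in(0,1)$, $\Omega(n^{1-\eta})$ rows have $\Omega(\eta\log n)$ non-zeros. This does not separate the SDCIC rate from the joint entropy. For matrices with $(1-\Omega(1))n$ rows, our proof raises their conclusion to $\Omega(n)$ rows with $n^{\Omega(1)}$ non-zeros (Corollary \ref{cor:dense}). Reference \cite{gmm} also covers tall matrices and a robust notion of density, which we do not consider.

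Section \ref{sec:background} fixes the model. In Section \ref{sec:rip}, we prove the lower bound for RIP matrices and construct sources that meet it. Then, in Section \ref{sec:lp}, we solve the same problem for all matrices on which the linear program recovers every sparse vector.

\section{Technical Background and Prior Work}\label{sec:background}

In this section, we state the known results that we use and define the quantity to be minimized.

Logarithms are binary. We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. The \textit{weight} of a vector is its number of non-zero entries, and a vector is $s$-sparse if its weight is at most $s$. For integers $k$ and $n$, put $\alpha=k/n$ and $L=\log(1/\alpha)$.

We fix $\delta\in(0,1)$. The letters $c$ and $C$ denote positive constants that depend only on $\delta$ and may change from line to line, and $a\asymp b$ means $cb\le a\le Cb$. Throughout, $n$ is sufficiently large and
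\begin{equation}\label{eq:range}
2^{(\log n)^{2/3}}\le k\le\alpha_0n,\qquad C_0kL\le m\le n,
\end{equation}
where $\alpha_0$ is sufficiently small and $C_0$ is sufficiently large. These three requirements depend only on $\delta$.

\subsection{Compressive Sensing Background}

A real matrix $\Phi$ with $n$ columns has $(s,\delta)$-RIP if, for all $s$-sparse $x$,
\[
(1-\delta)\|x\|^2\le\|\Phi x\|^2\le(1+\delta)\|x\|^2 .
\]
We call $\Phi$ \textit{$\ell_1$-decodable} if every $3k/2$-sparse $x\in\RR^n$ is the unique solution of
\begin{equation}\label{eq:lp}
\min_z\ \|z\|_1\quad\text{subject to}\quad\Phi z=\Phi x.
\end{equation}
We use four standard facts.

\begin{itemize}
\item[F1.] A matrix with $(3k,\delta)$-RIP and $\delta<\sqrt2-1$ is $\ell_1$-decodable \cite{candes}.
\item[F2.] For $1\le s\le N$, there is a matrix with $(s,\delta)$-RIP that has $N$ columns, at most $Cs\log(eN/s)$ rows, and entries of equal magnitude \cite{bddw}.
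\item[F3.] Suppose a $0/1$ matrix has $d$ ones per column, and any $s\le3k$ columns have ones in at least $\frac78ds$ rows. Then it is $\ell_1$-decodable (\cite{bgiks}, \cite[Ch.~13]{fr}).
\item[F4.] There is an absolute constant $d_0$ with the following property. For each $N$, some symmetric stochastic $N\times N$ matrix $W_N$ has row weights at most $d_0$ and satisfies $\|W_Nz\|\le\|z\|/4$ whenever the entries of $z$ sum to zero. A fixed power of the lazy walk on a bounded-degree expander will do \cite{hlw}.
\end{itemize}

\subsection{Distributed Compression Background}

Let $R\ge0$ be an integer, which may grow with $n$. As in \cite[Example~2]{fme}, the vector $\bX\in\RR^n$ has independent coordinates. Each equals zero with probability $1-\alpha$ and is otherwise uniform on $\{1,\dots,2^R\}$. Every source observes a linear function of $\bX$. We write $\Phi$ for the matrix formed by the rows of the active sources, so that active source $i$ observes $M_i=(\Phi\bX)_i$.

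\begin{defn}
The SDCIC rate of $\Phi$ is
\[
\cR(\Phi)=\sum_iH(M_i).
\]
Among matrices with at most $m$ rows, $\cR_{rip}(m)$ is the infimum of $\cR(\Phi)$ over those with $(3k,\delta)$-RIP, and $\cR_{\ell_1}(m)$ is the infimum over those that are $\ell_1$-decodable.
\end{defn}

By Theorems 3 and 4 of \cite{fme}, $\cR(\Phi)$ is the min-cut rate that SDCIC requires, both on a depth one tree and on a general multicast network. Our bounds therefore concern both networks.

The entropy of $\bX$ is $nH_b(\alpha)+kR$, where $H_b$ is the binary entropy function. In either class, $\Phi$ is injective on $3k/2$-sparse vectors, and $\bX$ is such a vector with probability at least $1-e^{-ck}$. Fano's inequality gives $H(\bX|\Phi\bX)\le1+e^{-ck}n(R+1)$. Hence,
\begin{equation}\label{eq:joint}
\cR(\Phi)\ge H(\Phi\bX)\asymp H(\bX)\asymp k(L+R).
\end{equation}
This is also the order of the Slepian-Wolf sum-rate.

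\section{Restricted Isometries and Distributed Source Coding}\label{sec:rip}

In this section, we determine $\cR_{rip}(m)$. Put
\[
T=kL(R+\log k),
\]
the order of the rate in the example of \cite{fme}. Table \ref{tab} compares the rates discussed in this paper.

\begin{table}[t]
\centering
\caption{Sum-Rates up to Constant Factors}\label{tab}
\begin{tabular}{ll}
\toprule
\textbf{Method} & \textbf{Sum-Rate}\\
\midrule
Slepian-Wolf & $k(L+R)$\\
SDCIC, random signs \cite{fme} & $T=kL(R+\log k)$\\
SDCIC, best RIP matrix & $k(L+R)+(1-m/n)T$\\
SDCIC, best $\ell_1$-decodable & $kL+kRL/\log(m/(kL))$\\
\bottomrule
\end{tabular}
\end{table}

\begin{thm}\label{thm:rip}
Assume (\ref{eq:range}) and let $\eps=1-m/n$. Then, uniformly in $R$,
\[
\cR_{rip}(m)\asymp k(L+R)+\eps\,kL(R+\log k).
\]
\end{thm}

Some remarks may help in reading this result.
\begin{itemize}
\item The lower bound holds for arbitrary real entries and for every fixed $\delta<1$. If even one percent of the sources are idle, the rate is $\Omega(T)$.
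\item For fixed $\alpha$ and $R$, SDCIC with RIP can be within a constant factor of the Slepian-Wolf rate if and only if $n-m=O(n/\log n)$.
\item The upper bound is an example of a favorable correlation structure. It uses one fixed matrix, without time-sharing. One cannot simply compress $2\eps n$ of the coordinates by a factor of two: when $2\eps n\le3k$, RIP makes those columns linearly independent.
\end{itemize}

We first express the entropy of a source through the weight of its row. Then, we show that heavy rows are unavoidable. Finally, we give the construction.

\subsection{The Entropy of One Source}

Define $g(0)=0$ and
\begin{align*}
g(\lambda)&=\log(1+\lambda)+\lambda\log(1+1/\lambda),\\
f(\lambda)&=R\min(1,\lambda)+g(\lambda).
\end{align*}
Both functions are increasing and concave. The value $g(\lambda)$ is the largest entropy of a non-negative integer random variable with mean $\lambda$.

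\begin{lem}\label{lem:row}
Let $a\in\RR^n$ have weight $w$, and let $M=\langle a,\bX\rangle$. Then $H(M)\ge cf(\alpha w)$. If the non-zero entries of $a$ have equal magnitude, then also $H(M)\le3f(\alpha w)$.
\end{lem}

\begin{proof}
Assume $w\ge1$ and put $\lambda=\alpha w$. Let $N$ count the indices with $a_jX_j\ne0$. Condition on this set of indices and on all but one of the corresponding values. If $N\ge1$, then $M$ is conditionally uniform on $2^R$ points. Hence,
\[
H(M)\ge R\Pr(N\ge1)\ge\tfrac12R\min(1,\lambda).
\]
For the lower bound, it remains to show $H(M)\ge cg(\lambda)$.

Suppose $\lambda\le1$. Then $\Pr(N=1)\ge\lambda/e$ and $\Pr(N=0)\ge1/4$. So $\pi=\Pr(M\ne0)$ lies between $\lambda/e$ and $\min(\lambda,3/4)$. Thus,
\[
H(M)\ge\pi\log(1/\pi)\ge c\lambda\log(2/\lambda)\ge cg(\lambda).
\]

Suppose $\lambda>1$. Write $X_j=B_j\xi_jU_j$ with independent factors, where $B_j$ is Bernoulli$(2\alpha)$, $\xi_j$ is a fair bit, and $U_j$ is uniform on $\{1,\dots,2^R\}$. Given all $B_j$ and $U_j$, the variable $M$ is a combination of $N'$ fair bits with non-zero coefficients, where $N'$ is binomial with mean $2\lambda$. By Erd\H{o}s's Littlewood-Offord inequality \cite{erdos}, each value has conditional probability at most
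\[
2^{-N'}\binom{N'}{\lfloor N'/2\rfloor}\le(1+N')^{-1/2}.
\]
Also, $\Pr(N'\ge\lfloor2\lambda\rfloor)\ge1/2$ \cite{kb}. Therefore,
\[
H(M)\ge\tfrac12\EE\log(1+N')\ge\tfrac14\log(1+\lambda)\ge cg(\lambda).
\]

For the upper bound, scale the non-zero entries to $\pm1$. Then $M$ is an integer with $|M|\le2^RN$, so
\begin{align*}
H(M)&\le H(N)+\EE\log(1+2^{R+1}N)\\
&\le g(\lambda)+R\min(1,\lambda)+\log(1+2\lambda)\le3f(\lambda).\qedhere
\end{align*}
\end{proof}

\subsection{A Lower Bound for Every RIP Matrix}

Scaling $\Phi$ changes neither weights nor entropies. So we may assume, with $K=(1+\delta)/(1-\delta)$, that
\begin{equation}\label{eq:norm}
\|x\|^2/K\le\|\Phi x\|^2\le\|x\|^2\quad\text{for $k$-sparse $x$}.
\end{equation}
We call the squared Frobenius norm of a set of rows its \textit{energy}. The upper inequality in (\ref{eq:norm}) has three simple consequences.
\begin{itemize}
\item[(a)] A row of weight $w$ has energy at most $1+w/k$, because any $k$ of its entries have energy at most one.
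\item[(b)] We have $\|\Phi\|^2\le\lceil n/k\rceil\le2/\alpha$. To see this, split a vector into $k$-sparse pieces and use Cauchy-Schwarz.
\item[(c)] If $S$ consists of rows of $\Phi$ of weight at most $t$, then $\|S\|^2\le t$. Indeed, columns have norm at most one, so $\|Sx\|^2\le t\sum_{i,j}S_{ij}^2x_j^2\le t\|x\|^2$.
\end{itemize}

The next lemma is an energy version of the familiar bound $\Omega(kL)$ on the number of rows of an RIP matrix.

\begin{lem}\label{lem:energy}
Under (\ref{eq:norm}), any $q$ rows of $\Phi$ have energy at most $n/k+Cq/(\alpha L)$.
\end{lem}

\begin{proof}
Let $v_1,\dots,v_n\in\RR^q$ be the columns of this submatrix, and let $\bZ$ be standard Gaussian in $\RR^q$. By (\ref{eq:norm}), any $k$ of the numbers $\langle\bZ,v_j\rangle^2$ sum to at most $\|\bZ\|^2$. So the set
\[
I=\{j:\langle\bZ,v_j\rangle^2>\|\bZ\|^2/k\}
\]
has fewer than $k$ elements, and hence
\begin{equation}\label{eq:gauss}
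\EE\sum_{j\in I}\langle\bZ,v_j\rangle^2\le\EE\|\bZ\|^2=q.
\end{equation}

Put $\ell=\ln(1/\alpha)\ge1$ and $\theta=(1+2q/\ell)/k$. Fix $j$ with $\|v_j\|^2>\theta$. Write $\langle\bZ,v_j\rangle=\|v_j\|\gamma$ and $\|\bZ\|^2=\gamma^2+\chi$. Here, $\gamma$ is standard Gaussian, and $\chi$ is independent of $\gamma$ with mean $q-1$. If $\gamma^2\ge\ell$ and $\chi\le2q$, then $\|\bZ\|^2\le k\theta\gamma^2$, so $j\in I$. Now $\Pr(\chi\le2q)\ge1/2$, and
\[
\EE\big[\gamma^2\mathbf1\{\gamma^2\ge\ell\}\big]\ge\sqrt{2\ell/\pi}\,e^{-\ell/2}\ge\sqrt\alpha/2 .
\]
Thus $j$ contributes at least $\|v_j\|^2\sqrt\alpha/4$ to (\ref{eq:gauss}). The columns with $\|v_j\|^2>\theta$ therefore have total energy at most $4q/\sqrt\alpha$. The others have total energy at most $n\theta=n/k+2q/(\alpha\ell)$. Since $\sqrt\alpha L\le C$, the lemma follows.
\end{proof}

Next, we show that a large kernel forces energy into heavy rows. Reference \cite{gmm} produces a nearly sparse, nearly null vector by deleting heavy columns and applying $e^{-t\Phi^\top\Phi}$ to a coordinate vector. We build on that idea. We use Chebyshev polynomials, treat all coordinate vectors at once, and bring in heavier rows in stages. The energy of the omitted rows then enters with no loss that grows with $k$.

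\begin{lem}\label{lem:local}
Let $\Phi$ satisfy (\ref{eq:norm}) and have at most $(1-\eps)n$ rows, where $0<\eps<1$. Let $t_1,\dots,t_J\ge1$. Let $S_j$ consist of the rows of weight at most $t_j$, and $D_j$ of the other rows. Suppose $\|S_j\|^2\le\Lambda$ for all $j$, where $\Lambda>0$, and put $r=\lceil\sqrt{K\Lambda}\,\rceil$. If
\begin{equation}\label{eq:budget}
\prod_{j=1}^J\big(3Jt_j^2/\eps\big)^r\le k,
\end{equation}
then
\begin{equation}\label{eq:local}
\frac{\eps n}2\le4^{-J}n+K\sum_{j=1}^J4^{1-j}\|D_j\|_F^2 .
\end{equation}
\end{lem}

\begin{proof}
The matrix $S_j$ has at most $nt_j$ non-zeros. So at most $\eps n/(2J)$ of its columns have weight above $2Jt_j/\eps$. Delete these columns from $\Phi$, for every $j$, and keep the same names and the same partitions of the rows. This preserves (\ref{eq:norm}) and increases no norm. The kernel of $\Phi$ still has dimension at least $\eps n/2$. Each column of $G_j=S_j^\top S_j$ now has weight at most $2Jt_j^2/\eps$.

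Define a polynomial $p$ of degree $r$ by
\[
p(\Lambda\sin^2\phi)=\frac{\sin((2r+1)\phi)}{(2r+1)\sin\phi}.
\]
Then $p(0)=1$, and for $0\le x\le\Lambda$,
\begin{equation}\label{eq:cheb}
|p(x)|\le1,\qquad xp(x)^2\le\frac{\Lambda}{(2r+1)^2}\le\frac1{4K}.
\end{equation}
Let $V_{J+1}$ be the identity matrix, and set $V_j=p(G_j)V_{j+1}$ for $j=J,\dots,1$. These matrices have three properties.
\begin{itemize}
\item By (\ref{eq:cheb}), $\|V_j\|\le1$.
\item Each $V_j$ fixes every vector in the kernel of $\Phi$. Hence, $\|V_1\|_F^2\ge\eps n/2$.
\item The columns of $p(G_j)$ have weight at most $(1+2Jt_j^2/\eps)^r$. So, by (\ref{eq:budget}), all columns of $V_j$ are $k$-sparse.
\end{itemize}
Apply the lower inequality in (\ref{eq:norm}) to each column of $V_j$ and sum. We obtain
\begin{align*}
\|V_j\|_F^2&\le K\|S_jp(G_j)V_{j+1}\|_F^2+K\|D_jV_j\|_F^2\\
&\le\tfrac14\|V_{j+1}\|_F^2+K\|D_j\|_F^2,
\end{align*}
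since $\|S_jp(G_j)\|^2\le1/(4K)$ by (\ref{eq:cheb}). Iterating from $\|V_{J+1}\|_F^2\le n$ gives (\ref{eq:local}).
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{thm:rip}]
Both $L$ and $\log k$ are at most $\log n$, so
\begin{equation}\label{eq:smalleps}
T/\log n\le k(L+R).
\end{equation}
Thus (\ref{eq:joint}) settles the case $\eps<1/\log n$. Assume $\eps\ge1/\log n$. Let $w_i$ be the weight of row $i$, and put $f_i=f(\alpha w_i)$. By (\ref{eq:joint}) and Lemma \ref{lem:row}, it suffices to prove
\begin{equation}\label{eq:goal}
F:=\sum_if_i\ge c\,\eps T .
\end{equation}

Take $J=\lceil\log\log n\rceil$. We choose thresholds that satisfy the hypotheses of Lemma \ref{lem:local} and also
\begin{equation}\label{eq:thr}
f(\alpha t_j)\ge c\,2^{-j}\alpha L(R+\log k)=c\,2^{-j}T/n .
\end{equation}

\textit{Case 1: $\alpha\le(\log n)^{-3/2}$.} Take $t_j=\Lambda=\log n$, as (c) allows. The logarithm of the product in (\ref{eq:budget}) is $O(\sqrt{\log n}\,(\log\log n)^2)$, which is below $\log k$ by (\ref{eq:range}). Since $\alpha t_j\le\alpha^{1/3}$,
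\[
f(\alpha t_j)\ge\alpha(\log n)(R+L/3)\ge\tfrac13\alpha L(R+\log k).
\]

\textit{Case 2: $\alpha>(\log n)^{-3/2}$.} Take $\Lambda=2/\alpha$, as (b) allows. Then $r\le C/\sqrt\alpha\le C(\log n)^{3/4}$. Put
\[
t_j=\alpha^{-1}k^{2^{-j}/(4r)} .
\]
The logarithm of the product in (\ref{eq:budget}) is at most
\[
\tfrac12\log k+O\big((\log n)^{3/4}(\log\log n)^2\big).
\]
This is below $\log k$, because $\log k\ge\frac12\log n$ in this case. Also,
\[
f(\alpha t_j)\ge R+\frac{2^{-j}\log k}{4r}\ge c\,2^{-j}\sqrt\alpha\,(R+\log k).
\]
This gives (\ref{eq:thr}), since $\sqrt\alpha L\le C$.

Now we bound the energy of $D_j$ in terms of $F$. Call row $i$ \textit{wide} if $\alpha w_i\ge\sqrt k$. A wide row has $f_i\ge\frac12(R+\log k)$, so there are at most $2F/(R+\log k)$ of them. By Lemma \ref{lem:energy}, their total energy is at most $n/k+CnF/T$.

Consider a row $i$ of $D_j$ that is not wide. By (a), its energy is at most $1+w_i/k$. Since $w_i>t_j$, inequality (\ref{eq:thr}) gives $1\le C2^jnf_i/T$. Moreover,
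\[
f_i\ge(R+1)\min(1,\alpha w_i)\ge(R+1)\alpha w_i/\sqrt k .
\]
By (\ref{eq:range}), $T\le(R+1)k\log^2n\le(R+1)k^{3/2}$. Hence,
\[
\frac{w_i}k\le\frac{nf_i}{(R+1)k^{3/2}}\le\frac{nf_i}T .
\]
Summing over the rows of $D_j$, we get
\[
\|D_j\|_F^2\le n/k+C2^jnF/T .
\]
Substituting in (\ref{eq:local}) yields
\[
\eps/2\le4^{-J}+C/k+CF/T .
\]
The first two terms on the right are $o(1/\log n)$, while $\eps\ge1/\log n$. This proves (\ref{eq:goal}).
\end{proof}

\begin{cor}\label{cor:dense}
Fix $\delta,\eps\in(0,1)$ and $0<\alpha\le\alpha_0$. There is $\eta>0$ such that, for large $n$ and $k=\alpha n$, every matrix with $(3k,\delta)$-RIP and at most $(1-\eps)n$ rows has at least $\eta n$ rows of weight at least $n^\eta$.
\end{cor}

\begin{proof}
The proof of (\ref{eq:goal}) uses no lower bound on $m$. With $R=0$, it gives $F\ge4\eta n\log n$ for some fixed $\eta>0$. Also, $f_i\le\log(1+w_i)+2$. So the rows of weight below $n^\eta$ contribute at most $2\eta n\log n$ to $F$, and every other row contributes at most $2\log n$.
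\end{proof}

\subsection{Sources That Meet the Bound}

We split the coordinates into blocks of size about $1/\eps$. Light rows measure everything in a block except its mean, which saves one row per block. A few dense rows then measure the means. The light rows come from the next lemma, whose cascade of expanders is in the spirit of \cite{spielman}.

\begin{lem}\label{lem:block}
Let $b=2^{h+1}-1$ with $h\ge1$, and let $u=b^{-1/2}(1,\dots,1)^\top$. There is a $(b-1)\times b$ matrix $S$ with row weights at most $C$ such that
\[
\|S^\top S-(I-uu^\top)\|\le\delta/2 .
\]
\end{lem}

\begin{proof}
Write $x\in\RR^b$ as layers $x_0,\dots,x_h$ with $x_\ell\in\RR^{2^\ell}$. Let $P_\ell$ be the $2^\ell\times2^{\ell-1}$ matrix made of two copies of $W_{2^{\ell-1}}$ from F4, one above the other. Define the $(b-1)\times b$ matrix $E$ by
\[
(Ex)_\ell=x_\ell-P_\ell x_{\ell-1},\qquad\ell=1,\dots,h .
\]
Its rows and columns have weight at most $2d_0+1$, and $Eu=0$.

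Let $u_\ell$ be the positive constant unit vector of layer $\ell$. Write $x_\ell=y_\ell u_\ell+z_\ell$ with $z_\ell\perp u_\ell$, so that $z_0=0$. We have $P_\ell u_{\ell-1}=\sqrt2u_\ell$ and $P_\ell z_{\ell-1}\perp u_\ell$. Hence, $E$ is the orthogonal direct sum of the two maps
\begin{align*}
(y_\ell)_{\ell=0}^h&\mapsto(y_\ell-\sqrt2\,y_{\ell-1})_{\ell=1}^h,\\
(z_\ell)_{\ell=1}^h&\mapsto(z_\ell-P_\ell z_{\ell-1})_{\ell=1}^h .
\end{align*}
The first is $A_1-\sqrt2A_0$, where $A_0$ and $A_1$ each have orthonormal rows. By the triangle inequality for its transpose, its $h$ singular values lie in $[\sqrt2-1,\sqrt2+1]$. The second is the identity minus a map of norm at most $\sqrt2/4$, so its singular values lie in the same interval.

Thus $G=E^\top E$ has kernel spanned by $u$, and its other eigenvalues lie in $[1/6,6]$. By the Weierstrass theorem, there is a polynomial $Q$, depending only on $\delta$, with $|xQ(x)^2-1|\le\delta/2$ on this interval. Take $S=EQ(G)$. Then $S^\top S=GQ(G)^2$, and the row weights of $S$ are bounded in terms of $d_0$ and the degree of $Q$.
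\end{proof}

\begin{proof}[Proof of the upper bound in Theorem \ref{thm:rip}]
If $\eps\ge1/12$, use F2 with $s=3k$. By Lemma \ref{lem:row}, the rate is at most $CT$, as required.

Now let $\eps<1/12$. By (\ref{eq:smalleps}), we may replace $\eps$ with $\max(\eps,1/\log n)$. Let $b$ be the largest number of the form $2^{h+1}-1$ that is at most $1/(4\eps)$. Then $1/(12\eps)\le b\le k$.

Form $N=\lfloor n/b\rfloor\ge n/(2b)$ disjoint blocks of $b$ coordinates. For $x\in\RR^n$, let $y=y(x)\in\RR^N$ list the block sums divided by $\sqrt b$. Put $\kappa=\lceil3k/b\rceil\le4k/b$. By F2, there is a matrix $B$ with $(2\kappa,\delta/8)$-RIP that has $N$ columns, at most $CkL/b$ rows, and entries of equal magnitude. The vector $\Phi x$ consists of three parts:
\begin{itemize}
\item the matrix $S$ of Lemma \ref{lem:block}, applied to each block;
\item the coordinates of $x$ outside the blocks;
\item the vector $By$.
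\end{itemize}
For small $\alpha_0$, the number of rows is at most
\[
n-\frac n{2b}+\frac{C\alpha Ln}b\le n-\frac n{4b}\le(1-\eps)n .
\]

Next, we check RIP. Let $x$ be a $3k$-sparse unit vector. The squared norm of the first two parts is within $\delta/2$ of $1-\|y\|^2$. Also, $\|y\|\le1$ and $\|y\|_1\le\|x\|_1/\sqrt b\le\sqrt\kappa$. Split $y$ into pieces $y^{(1)},y^{(2)},\dots$ of $\kappa$ entries each, in decreasing order of magnitude. Since $\|y^{(i+1)}\|\le\|y^{(i)}\|_1/\sqrt\kappa$,
\[
\sum_i\|y^{(i)}\|\le\|y\|+\|y\|_1/\sqrt\kappa\le2 .
\]
Every principal submatrix of $B^\top B-I$ of size $2\kappa$ has norm at most $\delta/8$. Hence,
\[
\big|\|By\|^2-\|y\|^2\big|\le\frac\delta8\Big(\sum_i\|y^{(i)}\|\Big)^2\le\frac\delta2 .
\]
So $\Phi$ has $(3k,\delta)$-RIP.

Finally, each source in the first two parts depends on at most $C$ coordinates of $\bX$. Together, they cost at most $CnH(X_1)=CH(\bX)$. By Lemma \ref{lem:row}, each source in the third part costs at most $C(R+\log k)$. These add up to at most $CT/b\le C\eps T$.
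\end{proof}

\section{Linear Programming and Distributed Source Coding}\label{sec:lp}

RIP is only a sufficient condition for the decoder of \cite{fme} to work. In this section, we keep the decoder and drop the condition.

\begin{thm}\label{thm:lp}
Assume (\ref{eq:range}) and let $\Gamma=\log(m/(kL))$. Then, uniformly in $R$,
\[
\cR_{\ell_1}(m)\asymp kL+\frac{kRL}{\Gamma}.
\]
\end{thm}

Comparing this with Theorem \ref{thm:rip} separates two losses.
\begin{itemize}
\item The term $kL\log k$ is caused by RIP. For bounded $R$, some $\ell_1$-decodable matrix with $O(kL)$ rows is within a constant factor of the Slepian-Wolf rate.
\item The term $kRL$ remains whenever $m=O(kL)$. If also $R\ge\log k$, random signs are order-optimal among all $\ell_1$-decodable matrices with that many rows.
\end{itemize}

\begin{proof}
Note that $1\le\Gamma\le L$. For the lower bound, we adapt the packing argument of \cite{fpru}, applying it only to the rows that a sparse vector meets.

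Let $\Phi$ be $\ell_1$-decodable, padded with zero rows to exactly $m$ rows. Put $\mu=\sum_i\min(1,\alpha w_i)$. By Lemma \ref{lem:row}, $\cR(\Phi)\ge cR\mu$. In view of (\ref{eq:joint}), it suffices to show $\mu\ge ckL/\Gamma$.

Give the range of $\Phi$ the norm $\|y\|_*=\min\{\|z\|_1:\Phi z=y\}$. Let $s=\lfloor k/2\rfloor$. For $s$-element sets $A,A'$ of columns, decodability gives
\[
\|\Phi\mathbf1_A\|_*=s,\qquad\|\Phi\mathbf1_A-\Phi\mathbf1_{A'}\|_*=|A\triangle A'| .
\]
A uniformly random $A$ meets the support of row $i$ with probability at most $\min(1,\alpha w_i)$. So at least half of the sets $A$ meet at most $q=\min(m,\lfloor2\mu\rfloor)$ rows. Here $q\ge1$, because no column is zero.

Fix $q$ rows, and consider the sets $A$ that meet no other row. Their images lie in a ball of radius $s$ in a normed space of dimension at most $q$. By comparing volumes, a maximal subfamily with pairwise distances above $s/2$ has at most $5^q$ members. Every set under consideration has at most $s/4$ elements outside one of these members. Each member therefore accounts for at most $2^s(4en/s)^{s/4}$ sets. Summing over the at most $(em/q)^q$ choices of rows,
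\[
\frac12\Big(\frac ns\Big)^s\le\Big(\frac{5em}q\Big)^q\,2^s\Big(\frac{4en}s\Big)^{s/4}.
\]
For small $\alpha_0$, this gives $q\log(5em/q)\ge kL/4$. With $\zeta=kL/q$, it reads
\[
\zeta/4\le\log(5e)+\Gamma+\log\zeta .
\]
Hence, $\zeta\le C\Gamma$ and $\mu\ge q/2\ge ckL/\Gamma$.

For the upper bound, we use the usual random expander, with degree $d=\lceil32L/\Gamma\rceil\le33L/\Gamma$. Form $d$ groups of $m_1=\lfloor m/d\rfloor\ge m/(66L)$ rows. In each column, independently put a one in a uniformly random row of each group.

Reveal the $ds$ choices of $s\le3k$ given columns one at a time. Each repeats an earlier row with conditional probability at most $s/m_1$. So more than $ds/8$ repeats occur with probability at most $(8es/m_1)^{ds/8}$. The hypothesis of F3 therefore fails with probability at most
\[
\sum_{s=1}^{3k}\Big[\frac{en}s\Big(\frac{8es}{m_1}\Big)^{d/8}\Big]^s .
\]
Since $d\ge8$, the bracket is largest at $s=3k$. For large $C_0$, we have $24ek/m_1\le2^{-\Gamma/2}$. So the bracket is at most $2^{L-\Gamma d/16}\le\alpha<1/2$, and the sum is below one. Hence, some outcome is $\ell_1$-decodable.

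For this matrix, $\sum_i\alpha w_i=kd$. By Lemma \ref{lem:row} and the concavity of $g$,
\begin{align*}
\cR(\Phi)&\le3kdR+3m\,g(kd/m)\\
&\le3kd\Big(R+\log e+\log\Big(1+\frac m{kd}\Big)\Big).
\end{align*}
Since $m/(kd)\le\Gamma2^\Gamma$, this is at most $Ckd(R+\Gamma)\le C(kRL/\Gamma+kL)$.
\end{proof}

\section{Conclusions}

In this paper, we found the order of the best rate of sparse distributed compression with independent coding, for the source distribution of \cite{fme} and in the range (\ref{eq:range}). Under RIP, the rate has the order of the joint entropy plus a term linear in the number of idle sources. So the random sign example of \cite{fme} is order-optimal as soon as a fixed fraction of the sources is idle. Without RIP, expanders remove the $\log k$ loss, and they are order-optimal among all matrices on which the linear program recovers every $3k/2$-sparse vector.

These bounds concern lossless, independent coding of the active sources. They do not restrict schemes that use the correlation in the code or that quantize the measurements. We have not determined the leading constants, or the trade-off for $k$ below $2^{(\log n)^{2/3}}$.

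\end{document}
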